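# A Short Exactness Proof for Bidirectional Labeling with Strong Dominance in Pickup-and-Delivery Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gschwind, Irnich, Rothenbächer, and Tilk showed that the pricing problem of the pickup-and-delivery problem with time windows is solved exactly by bidirectional labeling with strong dominance in both directions, each direction having its own reduced-cost matrix. We give a simpler, self-contained proof in the same setting: routes are elementary, costs and travel times satisfy the triangle inequality, and the network contains every arc that a feasible route can use. The proof rests on one observation. In an optimal route with the fewest vertices, any prefix or suffix can be replaced by a path that dominates it, without changing the rest of the route. Substituting first from the front and then from the back yields two labels that the algorithm merges. The exactness of monodirectional labeling, on which the earlier proof builds, becomes a special case.

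*Key words:* vehicle routing, pickup-and-delivery, bidirectional labeling, dominance, column generation

## 1. Introduction

In the *pickup-and-delivery problem with time windows* (PDPTW), capacitated vehicles carry each request from its own origin to its own destination. Column-generation algorithms for the PDPTW (Dumas *et al.*, 1991; Ropke and Cordeau, 2009) price routes by labeling, and they rely on dominance to keep the number of labels small. Under *strong* dominance, a label may eliminate another even if its open requests form a proper subset of the other's. Forward labeling permits this when the reduced costs satisfy the *delivery triangle inequality* (DTI). Backward labeling needs the *pickup triangle inequality* (PTI) instead.

Bidirectional labeling (Righini and Salani, 2006) grows paths from both depots and merges them near a half-way point. Gschwind *et al.* (2018, Proposition 2) proved that it remains exact with strong dominance on both sides if the two directions use different matrices. The difficulty is that a merge requires matching sets of open requests, and strong dominance does not preserve these sets.

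Their proof, the only one we know for the PDPTW, has several layers. It takes as given the validity of complete forward labeling and of complete backward labeling, each of which needs an argument that skips vertices. It then selects an optimal route that the complete forward algorithm generates and that serves as few requests as possible. Finally, it compares the backward part of this route with a dominating label and distinguishes two cases. One is settled by the cost formula for merges, the other by skipping vertices once more. As we read it, the argument also draws more than exactness from the monodirectional algorithms. The forward run must retain a request-minimal optimal route, and a missing backward label must have a dominating label at the same vertex. The latter is not automatic, because a dominating label cannot follow the dominated one to the pickup of a request that it has not opened.

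The contribution of this paper is a proof without these layers. A single substitution lemma shows that the difficulty never arises along an optimal route with the fewest vertices. Two short sweeps then locate a mergeable pair among the labels that the algorithm has stored. No monodirectional run or theorem is used, there is no case distinction on open requests, and all cost comparisons take place within one matrix at a time.

The ingredients have earlier sources. Skipping deliveries under the DTI is due to Dumas *et al.* (1991); see also Ropke and Cordeau (2009). The algorithm, the merge formula, and the idea of breaking ties by the number of requests are due to Gschwind *et al.* (2018). Following an optimal path through dominating labels is the customary way to justify labeling algorithms. Ghannam *et al.* (2026, Theorem 2) give a recent bidirectional proof for a problem without pairing constraints, again starting from a complete forward run. What we add is that the tie-break turns strong dominance into plain substitution, at every vertex and in both directions.

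Section 2 describes the pricing problem and the algorithm, gives the proof, and extends it to the cutting planes used by Gschwind *et al.* (2018). Section 3 concludes.

## 2. Bidirectional Labeling for the PDPTW

There are $n$ requests. Request $k$ has a pickup vertex $k\in P=\{1,\dots,n\}$, a delivery vertex $k+n\in D=\{n+1,\dots,2n\}$, and a demand $q_k>0$. The vertex set $V$ consists of $P$, $D$, and the depots $0$ and $2n+1$. Each vertex $v$ has a time window $[a_v,b_v]$. Each ordered pair of distinct vertices has a cost $c_{uv}$ and a travel time $t_{uv}\ge 0$ that includes service. Costs and travel times satisfy the triangle inequality.

A sequence of vertices is *time-feasible* if there are service times $T_v\in[a_v,b_v]$ with $T_u+t_{uv}\le T_v$ for all consecutive $u,v$. A *route* is a time-feasible sequence of distinct vertices from $0$ to $2n+1$ such that

- each request is either not visited, or picked up and later delivered (pairing and precedence), and
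- the demand on board never exceeds the capacity $Q$.

Labels are extended in a digraph $G=(V,A)$ in which no arc enters $0$ or leaves $2n+1$. We assume that $A$ contains every arc that occurs in a route. Such an assumption is implicit in any use of strong dominance, which depends on being able to skip vertices.

### 2.1. Subproblem

Let $\pi_k$ be the dual price of request $k$ and $\mu$ that of the fleet-size constraint; their signs do not matter. The pricing problem asks for a route $r$ that minimizes
$$\bar c(r)=\sum_{(u,v)\in r}c_{uv}-\mu-\sum_{k\text{ served by }r}\pi_k .$$

The forward direction places the prices on the pickups, and the backward direction places them on the deliveries. Put $\pi^f_k=\pi^b_{k+n}=\pi_k$ and $\pi^f_{k+n}=\pi^b_k=0$ for $k\in P$, and let $\pi^f$ and $\pi^b$ equal $\mu$ at both depots. Define
$$\bar c^f_{uv}=c_{uv}-\tfrac12(\pi^f_u+\pi^f_v),\qquad \bar c^b_{uv}=c_{uv}-\tfrac12(\pi^b_u+\pi^b_v).$$
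For any path $W$, we write $\bar c^f(W)$ and $\bar c^b(W)$ for the sums over its arcs. We use three properties of these matrices, all immediate from the definitions and the triangle inequality for $c$.

- **(C1)** $\bar c^f(r)=\bar c^b(r)=\bar c(r)$ for every route $r$.
- **(C2)** $\bar c^f_{uw}\le \bar c^f_{uv}+\bar c^f_{vw}$ for $v\in D$ (the DTI), and $\bar c^b_{uw}\le \bar c^b_{uv}+\bar c^b_{vw}$ for $v\in P$ (the PTI).
- **(C3)** $\bar c^b_{uv}-\bar c^f_{uv}=\tfrac12(y_u+y_v)$, where $y_k=\pi_k$ and $y_{k+n}=-\pi_k$ for $k\in P$, and $y_0=y_{2n+1}=0$.

*Forward Labeling.* A *forward path* $F=(0,\dots,i)$ is an elementary, time-feasible path in $G$ that respects the capacity and in which every delivery is preceded by its pickup. Let $S(F)$ be the set of requests with both vertices on $F$. Let $O(F)$ be the set of *open* requests, those with only the pickup on $F$. If $i=2n+1$, we require $O(F)=\varnothing$. The label of $F$ records $i$, the cost $\bar c^f(F)$, the earliest service time $t_f(F)$ at $i$, and the two sets. The load is the total demand of $O(F)$.

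**Rule 1.** *(Strong Forward Dominance) A forward path $F'$ dominates a forward path $F$ with the same last vertex if*
$$\bar c^f(F')\le\bar c^f(F),\quad t_f(F')\le t_f(F),\quad S(F')\subseteq S(F),\quad O(F')\subseteq O(F).$$

*Backward Labeling.* The *mirror image* of an instance is obtained by reversing all arcs, negating time, exchanging the two depots, and exchanging the pickup and delivery of each request. This operation maps routes to routes and turns the PTI into the DTI. A *backward path* $B=(i,\dots,2n+1)$ is a path whose reversal is a forward path of the mirror image. Thus $S(B)$ contains the requests with both vertices on $B$, and $O(B)$ contains those with only the delivery on $B$. The label records $i$, the cost $\bar c^b(B)$, the latest service time $t_b(B)$ at $i$, and these two sets.[^1]

[^1]: These are the attributes as Gschwind *et al.* (2018) define them in words and use them in the merge conditions. In the report version, the sign in (3c) and the vertex index in (3d)–(3e) have to be read accordingly.

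**Rule 2.** *(Strong Backward Dominance) A backward path $B'$ dominates a backward path $B$ with the same first vertex if*
$$\bar c^b(B')\le\bar c^b(B),\quad t_b(B')\ge t_b(B),\quad S(B')\subseteq S(B),\quad O(B')\subseteq O(B).$$

Every prefix of a route is a forward path, and every suffix is a backward path. We denote concatenation by juxtaposition, listing the shared vertex once.

*Bidirectional Labeling.* Fix a half-way point $h$. The algorithm starts from the paths $(0)$ and $(2n+1)$. It extends every stored forward path with $t_f\le h$, and every stored backward path with $t_b>h$, by one arc in all feasible ways. A path may be discarded whenever another currently stored path dominates it. In particular, one of several identical labels survives. Since paths are elementary, the process terminates.

Let $\mathcal F$ and $\mathcal B$ be the sets of forward and backward paths stored at the end. They contain $(0)$ and $(2n+1)$, respectively. Because dominance is reflexive and transitive, they also have the following properties.

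- **(F)** If $F\in\mathcal F$ and $t_f(F)\le h$, every feasible one-arc extension of $F$ is dominated by a member of $\mathcal F$.
- **(B)** If $B\in\mathcal B$ and $t_b(B)>h$, every feasible one-arc extension of $B$ is dominated by a member of $\mathcal B$.

A path $F\in\mathcal F$ with last vertex $i$ passes the *half-way test* if $i=2n+1$ or $t_f(F)>h$. Each such path is merged with every $B\in\mathcal B$ that starts at $i$ and satisfies
$$S(F)\cap S(B)=\varnothing, \tag{1a}$$
$$t_f(F)\le t_b(B), \tag{1b}$$
$$\begin{cases}O(B)=O(F)\setminus\{i\}&\text{if } i\in P,\\ O(F)=O(B)\setminus\{i-n\}&\text{if } i\in D,\\ O(F)=O(B)&\text{otherwise.}\end{cases} \tag{1c}$$
With $\pi(X)=\sum_{k\in X}\pi_k$, the merged path $FB$ receives the value
$$\bar c^f(F)+\bar c^b(B)+\tfrac12\pi(O(F))+\tfrac12\pi(O(B)). \tag{2}$$
The algorithm returns a merged path of least value. Conditions (1) and formula (2) are (4) and (5) of Gschwind *et al.* (2018): a request that is open on both sides contributes $\pi_k$, and one that is open on one side contributes $\pi_k/2$. To be self-contained, we verify them.

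**Proposition 1.** *Let a forward path $F$ end at the vertex $i$ at which a backward path $B$ starts. Then $FB$ is a route if and only if (1) holds, and in that case (2) equals $\bar c(FB)$.*

*Proof.* Some service time at $i$ suits both paths exactly when (1b) holds. If $i$ is not a depot, its own request is served correctly by $FB$ and never violates (1a) or (1c). Any other request is served correctly, or not visited at all, exactly when it lies in both open sets or in neither, and does not lie in both $S(F)$ and $S(B)$. This is what (1a) and (1c) say. The loads along $FB$ are then those along $F$ and $B$, so the capacity is respected.

Now sum (C3) along each of the two paths. Completed requests cancel and the end vertex $i$ counts half, so
$$\bar c^b(F)=\bar c^f(F)+\pi(O(F))-\tfrac12y_i,\qquad \bar c^f(B)=\bar c^b(B)+\pi(O(B))+\tfrac12y_i .$$
By (C1), $2\bar c(FB)=\bar c^f(F)+\bar c^b(F)+\bar c^f(B)+\bar c^b(B)$. Inserting the two identities gives (2). □

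### 2.2. Exactness

Call a route *lean* if it has minimum reduced cost and, subject to this, the fewest vertices.

**Lemma 1.** *(Substitution) Let $FB$ be a lean route. If a forward path $F'$ dominates $F$, then $F'B$ is a lean route. If a backward path $B'$ dominates $B$, then $FB'$ is a lean route.*

*Proof.* The second statement is the mirror image of the first, so we prove the first. Let $i$ be the last vertex of $F$. The deliveries of the requests in $O(F)\setminus O(F')$ lie on $B$ after $i$. Delete them and call the result $B^\circ$. Then $F'B^\circ$ is a route:

- Since $S(F')\subseteq S(F)$ and $O(F')\subseteq O(F)$, the path $F'$ visits only vertices of $F$. Hence no vertex is repeated.
- After $i$, the path $B^\circ$ delivers exactly the requests of $O(F')$ and those that it picks up after $i$. Hence pairing and precedence hold, and from $i$ onward the load is at most what it was in $FB$.
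- We have $t_f(F')\le t_f(F)$, and by the triangle inequality deleting a vertex delays no later service. Hence the time windows are met.

Applying the DTI to one deleted delivery at a time gives $\bar c^f(B^\circ)\le\bar c^f(B)$. By (C1),
$$\bar c(F'B^\circ)=\bar c^f(F')+\bar c^f(B^\circ)\le \bar c^f(F)+\bar c^f(B)=\bar c(FB). \tag{3}$$
So $F'B^\circ$ is an optimal route that uses only vertices of $FB$. As $FB$ is lean, it uses all of them. Therefore nothing was deleted, and $F'B=F'B^\circ$ is lean. □

The main result follows by substituting first from the front and then from the back.

**Proposition 2.** *(Gschwind et al., 2018) Consider an instance as defined above that has at least one route. For every half-way point $h$, bidirectional labeling with Rules 1 and 2 and the merge procedure (1)–(2) returns a route of minimum reduced cost.*

*Proof.* *Forward sweep.* Among all lean routes $FM$ with $F\in\mathcal F$, choose one in which $M$ has the fewest arcs. There is such a route because $(0)\in\mathcal F$. Let $i$ be the last vertex of $F$, and suppose that $i\ne 2n+1$ and $t_f(F)\le h$. Move the first arc of $M$ to $F$. By (F) and Lemma 1, the extended prefix can be replaced by a member of $\mathcal F$. This gives a lean route with a shorter $M$, a contradiction. Thus $F$ passes the half-way test.

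*Backward sweep.* Keep this $F$ fixed. Among all lean routes $FNB$ with $B\in\mathcal B$, choose one in which $N$ has the fewest arcs. There is such a route because $FM$ is lean and $(2n+1)\in\mathcal B$. Suppose that $N$ has an arc. Then $i\neq 2n+1$, and since service times do not decrease along a route, $t_b(B)\ge t_f(F)>h$. Move the last arc of $N$ to $B$. By (B) and Lemma 1, the extended suffix can be replaced by a member of $\mathcal B$. This gives a lean route with the same $F$ and a shorter $N$, a contradiction.

Hence $FB$ is a lean route with $F\in\mathcal F$ and $B\in\mathcal B$, and $F$ passes the half-way test. By Proposition 1, the algorithm merges this pair. By the same proposition, every merged path is a route whose value is its reduced cost. The returned route is therefore optimal. □

Taking $h\ge\max_v b_v$ gives the exactness of pure forward labeling with Rule 1, and taking $h<\min_v a_v$ gives that of pure backward labeling with Rule 2. The order in which labels are processed plays no role. The half-way point may also be determined during the run, as in Tilk *et al.* (2017), provided that (F) and (B) hold for the value used in the half-way test.

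### 2.3. Cutting Planes

Gschwind *et al.* (2018) note that their result persists under two kinds of cuts. The same is true of the proof above.

*Robust Cuts.* Inequalities on arc flows, whether cuts or branching constraints, add the same dual terms to both matrices. This preserves (C1) and (C3) but may destroy (C2). The repair of Ropke and Cordeau (2009) is as follows. Let $\theta^f_k\ge0$ be the largest violation of the DTI with middle vertex $k+n$. In the forward matrix, add $\theta^f_k/2$ to all entries incident with $k+n$, and subtract it from all entries incident with $k$.

Route costs are unchanged, and each expression $\bar c^f_{u,k+n}+\bar c^f_{k+n,w}-\bar c^f_{uw}$ grows by exactly $\theta^f_k$. The DTI is thus restored. The mirrored repair, with amounts $\theta^b_k$, restores the PTI. Now (C1)–(C3) hold with $\pi_k+\theta^f_k+\theta^b_k$ in place of $\pi_k$ in (C3). With the same replacement in (2), all proofs apply verbatim.

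*Subset-Row Cuts.* A cut of Jepsen *et al.* (2008) on a request set $U$, with divisor 2, charges a route a penalty $s_U\ge0$ for every second request of $U$ that it serves. Forward labels count these requests at their pickups, and backward labels count them at their deliveries. A label includes in its cost the penalties incurred so far and stores the parity $p_U\in\{0,1\}$ of its count. The cost condition of Rule 1 becomes
$$\bar c^f(F')+\sum_U s_U\max\{0,\,p_U(F')-p_U(F)\}\le \bar c^f(F),$$
and Rule 2 is changed in the same way. Dominance remains reflexive and transitive, so (F) and (B) still hold.

In Lemma 1, only (3) needs another look. After $i$, the paths $B$ and $B^\circ$ have the same number $m$ of pickups from $U$. The two routes therefore incur $\lfloor(p_U(F)+m)/2\rfloor$ and $\lfloor(p_U(F')+m)/2\rfloor$ further penalties. The second number exceeds the first by at most $\max\{0,p_U(F')-p_U(F)\}$, so $\bar c(F'B^\circ)\le\bar c(FB)$ still holds.

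In a feasible merge, the requests counted by both labels are exactly those of $O(F)\cup O(B)$. Formula (2) is therefore correct once we add, for each cut, the term
$$s_U\left\lfloor \frac{p_U(F)+p_U(B)-|U\cap(O(F)\cup O(B))|}{2}\right\rfloor .$$
The proof of Proposition 2 is unchanged.

## 3. Conclusions

For elementary PDPTW pricing under the triangle inequality, strong dominance acts as plain substitution along optimal routes with the fewest vertices. This fact and two sweeps prove the exactness of forward, backward, and bidirectional labeling together. The sweeps use only the substitution property and the monotonicity of time, so they can be reused for any variant in which Lemma 1 holds and merges are evaluated correctly. Our proof of Lemma 1 uses elementarity, and we make no claim about non-elementary relaxations such as *ng*-paths.
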